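# A SHORT PROOF OF MCLINDEN'S DUALITY THEOREM FOR SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

McLinden extended Fenchel's Duality Theorem to minimax problems built from two closed proper saddle functions on finite-dimensional spaces and a product linear transformation. A short proof of that extension is given here. The primal, dual and Lagrangian problems are placed between one concave function and one convex function, and each of McLinden's four optimality conditions is seen to say that these two functions take the same value. His inequalities between saddle values, his Kuhn-Tucker theorem and his existence criterion follow under their original hypotheses. No minimax theorem and no calculus of saddle functions is used.

## 1. Introduction

Fenchel's Duality Theorem [3], in the form given to it by Rockafellar [7], pairs the minimization of $f(x)-g(Ax)$ with the maximization of $g^*(z)-f^*(A^*z)$, where $f$ is convex, $g$ is concave and $A$ is linear. In 1974 McLinden [6] carried it over to minimax problems.

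Let $K$ be a closed proper concave-convex function on $R^m\times R^n$, let $L$ be a closed proper convex-concave function on $R^p\times R^q$, and let $K^*$ and $L^*$ be any conjugates of them. Let $A(x,y)=(A_1x,A_2y)$, with $A_1:R^m\to R^p$ and $A_2:R^n\to R^q$ linear. These hypotheses remain in force throughout. The primal, dual and Lagrangian problems are

$$\text{(I)}\qquad \max_{x\in X}\ \min_{y\in Y}\ H,\qquad H(x,y)=K(x,y)-L(A(x,y)),$$

$$\text{(II)}\qquad \min_{z\in Z}\ \max_{w\in W}\ J,\qquad J(z,w)=L^*(z,w)-K^*(A^*(z,w)),$$

$$\text{(III)}\qquad \max_{(x,w)\in C}\ \min_{(y,z)\in D}\ M,\qquad M(x,w,y,z)=K(x,y)+L^*(z,w)-\langle A(x,y),(z,w)\rangle .$$

The constraint sets, written out in §2, confine each saddle function to its effective domain. The *Kuhn-Tucker conditions* are

$$A^*(z,w)\in\partial K(x,y),\qquad A(x,y)\in\partial L^*(z,w).$$

The central result of [6] is Theorem 4 there, with its corollaries: *the Kuhn-Tucker conditions describe exactly the saddle points of (III), the stable optimal solutions of (I), and the stable optimal solutions of (II); when they can be satisfied, the three optimal values agree.* McLinden counts his results on saddle values, optimality and existence as part of the same extension, so we prove all six of his theorems.

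We use a concave function $\Phi(x,w)$ and a convex function $\Psi(y,z)$ such that each of $H$, $J$ and $M$ lies between them. The central result comes from the observation that *every optimality condition in it is a restatement of* $\Phi(x,w)=\Psi(y,z)$. We also find that *if (I) or (II) is strongly consistent, then its lower and upper saddle values equal those of (III).* This equality is not stated in [6], and it explains the nested inequalities of Theorem 2 there.

The closest earlier work is Rockafellar's paper [8]. It represents saddle functions as partial conjugates of convex functions, and it groups two dual minimax problems with two dual convex and concave programs. As noted in [6], it treats the case in which $A$ is the identity and $L$ is the indicator of the nonnegative orthants. Our $\Phi$ and $\Psi$ apply Rockafellar's idea to general $L$ and $A$. Partial conjugates are now a standard tool (see for instance [1]), and the content of Lemma 1 below is known from [9, §§34–37]; we prove it directly from the definitions. Splitting a duality gap into two nonnegative terms is the classical argument of the convex case [9, §31]. McLinden himself remarks, after Lemma 3 of [6], that stability can be obtained by working in one variable at a time. Duality for the subdifferential relations alone is also part of the Eckstein-Ferris-Pennanen-Robinson theory of monotone inclusions (see [2]), which at that level of generality does not involve saddle values.

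The only proof of the six theorems known to us is McLinden's. It uses the addition, composition and extremal convolution of equivalence classes of saddle functions developed in [4] and [5], together with their subdifferential formulas. For existence it also uses four lemmas on recession functions and level sets, and a minimax theorem from [9]. None of this is needed here. The facts we borrow are listed in §2, and all concern ordinary convex sets and functions.

After the preliminaries (§2) we treat partial conjugates (§3), stable solutions and the Kuhn-Tucker conditions (§4), saddle values and strong consistency (§5), and existence of solutions (§6).

## 2. Preliminaries

Terminology is that of [9], and a number such as (23.4) refers to the result so numbered in that book. The variables are $x,s\in R^m$; $y,t\in R^n$; $u,z\in R^p$; $v,w\in R^q$. As usual, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

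For a concave-convex function $K$, let $C_K$ be the set of $x$ for which $K(x,\cdot)$ is never $-\infty$, and $D_K$ the set of $y$ for which $K(\cdot,y)$ is never $+\infty$. These sets are convex, and $K$ is finite on $\operatorname{dom}K=C_K\times D_K$. It is *proper* if this product is nonempty. Let $\operatorname{cl}_1K$ be the infimum of the affine majorants in the first variable, and $\operatorname{cl}_2K$ the supremum of the affine minorants in the second. Then $K$ is *closed* if

$$\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K,\qquad \operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K .$$

A *conjugate* $K^*$ is a concave-convex function lying between the lower and upper conjugates:

$$\sup_y\inf_x\{\langle x,s\rangle+\langle y,t\rangle-K(x,y)\}\le K^*(s,t)\le\inf_x\sup_y\{\langle x,s\rangle+\langle y,t\rangle-K(x,y)\}.\tag{1}$$

The relation $(s,t)\in\partial K(x,y)$ means that $x$ maximizes $K(\cdot,y)-\langle\cdot,s\rangle$ and $y$ minimizes $K(x,\cdot)-\langle\cdot,t\rangle$.

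A convex-concave function $L$ is handled through $-L$. Thus $C_L\times D_L=\operatorname{dom}(-L)$ and $\partial L=-\partial(-L)$, and $(z,w)\mapsto-L^*(-z,-w)$ is a conjugate of $-L$.

The constraint sets of the three problems are

$$X=C_K\cap A_1^{-1}C_L,\qquad Y=D_K\cap A_2^{-1}D_L,$$
$$Z=C_{L^*}\cap (A_1^*)^{-1}C_{K^*},\qquad W=D_{L^*}\cap (A_2^*)^{-1}D_{K^*},$$
$$C=C_K\times D_{L^*},\qquad D=D_K\times C_{L^*}.$$

An *optimal solution* of a problem is a saddle point relative to its constraint sets. The lower and upper saddle values of (I) are written $\sup\inf\text{(I)}$ and $\inf\sup\text{(I)}$, and likewise for (II) and (III). When they are equal and finite, they give the *optimal value*. Problem (I) is *strongly consistent* if $A$ maps some point of $\operatorname{ri}(\operatorname{dom}K)$ into $\operatorname{ri}(\operatorname{dom}L)$. Problem (II) is strongly consistent if $A^*$ maps some point of $\operatorname{ri}(\operatorname{dom}L^*)$ into $\operatorname{ri}(\operatorname{dom}K^*)$.

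For $x\in X$, $y\in Y$, $w\in W$ and $z\in Z$, respectively, the perturbation functions are

$$\begin{aligned}
f_x(v)&=\inf\{K(x,y')-L(A_1x,A_2y'+v)\mid y'\in D_K,\ A_2y'+v\in D_L\},\\
g_y(u)&=\sup\{K(x',y)-L(A_1x'+u,A_2y)\mid x'\in C_K,\ A_1x'+u\in C_L\},\\
h_w(s)&=\inf\{L^*(z',w)-K^*(A_1^*z'+s,A_2^*w)\mid z'\in C_{L^*},\ A_1^*z'+s\in C_{K^*}\},\\
k_z(t)&=\sup\{L^*(z,w')-K^*(A_1^*z,A_2^*w'+t)\mid w'\in D_{L^*},\ A_2^*w'+t\in D_{K^*}\}.
\end{aligned}$$

(The displays in [6, §6] show the translation only in the constraints. The surrounding text and the proofs there translate the argument of the saddle function too, as we have done.) An optimal solution $(x,y)$ of (I) is *stable* if no directional derivative of $f_x$ at $0$ is $-\infty$ and none of $g_y$ at $0$ is $+\infty$. Stability in (II) is defined in the same way from $h_w$ and $k_z$.

We use the following standard facts and their concave counterparts.

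**(A)** A proper convex function has an affine minorant (12.1.2). The infimum of a jointly convex function over some of its variables is convex in the others (5.7). In particular, $f_x,h_w$ are convex and $g_y,k_z$ are concave.

**(B)** A convex function finite at $0$ has a subgradient there if and only if none of its directional derivatives at $0$ is $-\infty$; see (23.2) and (23.3).

**(C)** If $\varphi$ is convex and $0\in\operatorname{ri}(\operatorname{dom}\varphi)$, then $\varphi(0)=\inf_v\{\varphi(v)+\langle v,w\rangle\}$ for some $w$. This is trivial when $\varphi(0)=-\infty$. Otherwise $\varphi$ is proper (7.2) and has a subgradient at $0$ (23.4).

**(D)** For convex sets $S,T$ and linear $B$, one has $\operatorname{ri}(S-BT)=\operatorname{ri}S-B\operatorname{ri}T$; see (6.6) and (6.6.2).

**(E)** Let $S$ be a convex set of pairs $(u,t)$. If $0$ is in the relative interior of the projection of $S$ on the $u$-space, and $0\in\operatorname{ri}\{t\mid(0,t)\in S\}$, then $(0,0)\in\operatorname{ri}S$ (6.8).

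## 3. Partial conjugates

Put

$$a(x,t)=\inf_y\{K(x,y)-\langle y,t\rangle\},\qquad b(s,y)=\sup_x\{K(x,y)-\langle x,s\rangle\}.$$

As an infimum of concave functions, $a$ is concave, and it is never $+\infty$ because $D_K\neq\emptyset$. Likewise $b$ is convex and never $-\infty$. These definitions and (1) give, for all $x,y,s,t$,

$$a(x,t)+\langle y,t\rangle\ \le\ \left\{\begin{matrix}K(x,y)\\[2pt] \langle x,s\rangle+\langle y,t\rangle-K^*(s,t)\end{matrix}\right\}\ \le\ b(s,y)+\langle x,s\rangle .\tag{2}$$

Denote the right end minus the left end by $\gamma_K(x,y;s,t)\in[0,+\infty]$.

**LEMMA 1.** (a) *One has $\operatorname{dom}a\subset C_K\times D_{K^*}$ and $\operatorname{dom}b\subset C_{K^*}\times D_K$. These domains project onto $C_K$ and $D_K$, respectively.*

(b) *For all values of the arguments,*

$$a(x,t)=\inf_{y\in D_K}\{K(x,y)-\langle y,t\rangle\}=\inf_{s\in C_{K^*}}\{\langle x,s\rangle-K^*(s,t)\}=\inf_{s,y}\{b(s,y)+\langle x,s\rangle-\langle y,t\rangle\},$$

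$$b(s,y)=\sup_{x\in C_K}\{K(x,y)-\langle x,s\rangle\}=\sup_{t\in D_{K^*}}\{\langle y,t\rangle-K^*(s,t)\}=\sup_{x,t}\{a(x,t)-\langle x,s\rangle+\langle y,t\rangle\}.$$

*The same formulas hold with the variables unrestricted.*

(c) *The conditions $\gamma_K(x,y;s,t)=0$, $\ (s,t)\in\partial K(x,y)$ and $(x,y)\in\partial K^*(s,t)$ are equivalent.*

*Proof.* (a) If $a(x,t)>-\infty$, then by (2) $K(x,\cdot)$ is never $-\infty$ and $K^*(\cdot,t)$ is never $+\infty$. If $x\in C_K$, the proper convex function $K(x,\cdot)$ has an affine minorant, so $a(x,t)>-\infty$ for some $t$. The argument for $b$ is the same. In particular, $C_{K^*}$ and $D_{K^*}$ are nonempty.

(b) By definition, $\operatorname{cl}_1K(x,y)=\inf_s\{b(s,y)+\langle x,s\rangle\}$. Since $\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K$, the functions $\operatorname{cl}_1K(x,\cdot)$ and $K(x,\cdot)$ have the same affine minorants. We may therefore replace $K$ by $\operatorname{cl}_1K$ in the definition of $a$, which gives the last formula for $a$.

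Now subtract $\langle y,t\rangle$ throughout (2), and take the infimum over all $(s,y)$, or only over $C_{K^*}\times D_K\supset\operatorname{dom}b$. In either case both ends become $a(x,t)$, and hence so do both middle terms. The formulas for $b$ follow in the same way from $\operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K$.

(c) The relation $(s,t)\in\partial K(x,y)$ says that the upper middle term of (2) equals both ends. By (b), the relation $(x,y)\in\partial K^*(s,t)$ says that the lower middle term equals both ends. Each happens exactly when the ends are equal. ∎

Apply the lemma to $-L$, with dual variables $(-z,-w)$. We obtain a concave function $c<+\infty$ and a convex function $d>-\infty$ satisfying

$$\begin{aligned}
c(u,w)&=\inf_{v\in D_L}\{\langle v,w\rangle-L(u,v)\}=\inf_{z\in C_{L^*}}\{L^*(z,w)-\langle u,z\rangle\}=\inf_{z,v}\{d(z,v)-\langle u,z\rangle+\langle v,w\rangle\},\\
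d(z,v)&=\sup_{u\in C_L}\{\langle u,z\rangle-L(u,v)\}=\sup_{w\in D_{L^*}}\{L^*(z,w)-\langle v,w\rangle\}=\sup_{u,w}\{c(u,w)+\langle u,z\rangle-\langle v,w\rangle\}.
\end{aligned}\tag{3}$$

Their domains lie in $C_L\times D_{L^*}$ and $C_{L^*}\times D_L$, and project onto $C_L$ and $D_L$. The quantity

$$\gamma_L(u,v;z,w)=d(z,v)+\langle v,w\rangle-c(u,w)-\langle u,z\rangle$$

is nonnegative. It vanishes exactly when $(z,w)\in\partial L(u,v)$, or equivalently when $(u,v)\in\partial L^*(z,w)$. References to Lemma 1 will include this version for $L$.

## 4. Stable solutions and the Kuhn-Tucker conditions

Define

$$\Phi(x,w)=a(x,A_2^*w)+c(A_1x,w),\qquad \Psi(y,z)=b(A_1^*z,y)+d(z,A_2y).$$

Then $\Phi<+\infty$ and $\Psi>-\infty$ everywhere. By Lemma 1(a), $\Phi=-\infty$ outside $X\times W$ and $\Psi=+\infty$ outside $Y\times Z$. When $\gamma_K$ and $\gamma_L$ are added at the following arguments, the inner products cancel:

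$$\Psi(y,z)-\Phi(x,w)=\gamma_K(x,y;A^*(z,w))+\gamma_L(A(x,y);z,w)\ \ge\ 0.\tag{4}$$

The next lemma shows that all three problems lead to these same two functions.

**LEMMA 2.** *One has*

$$\Phi(x,w)=\begin{cases}\inf_v\{f_x(v)+\langle v,w\rangle\}&\text{if }x\in X,\\ \inf_s\{h_w(s)+\langle x,s\rangle\}&\text{if }w\in W,\\ \inf_D M(x,w,\cdot,\cdot)&\text{if }(x,w)\in C,\end{cases}$$

$$\Psi(y,z)=\begin{cases}\sup_u\{g_y(u)+\langle u,z\rangle\}&\text{if }y\in Y,\\ \sup_t\{k_z(t)+\langle y,t\rangle\}&\text{if }z\in Z,\\ \sup_C M(\cdot,\cdot,y,z)&\text{if }(y,z)\in D.\end{cases}$$

*Proof.* Take $v'=A_2y'+v$ as a new variable in the first infimum, and $s'=A_1^*z'+s$ in the second. The three infima then separate into

$$\begin{aligned}
&\inf_{y'\in D_K}\{K(x,y')-\langle y',A_2^*w\rangle\}&&+\ \inf_{v'\in D_L}\{\langle v',w\rangle-L(A_1x,v')\},\\
&\inf_{s'\in C_{K^*}}\{\langle x,s'\rangle-K^*(s',A_2^*w)\}&&+\ \inf_{z'\in C_{L^*}}\{L^*(z',w)-\langle A_1x,z'\rangle\},\\
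&\inf_{y'\in D_K}\{K(x,y')-\langle y',A_2^*w\rangle\}&&+\ \inf_{z'\in C_{L^*}}\{L^*(z',w)-\langle A_1x,z'\rangle\},
\end{aligned}$$

where every expression in braces is finite. By Lemma 1(b) and (3), each line is $a(x,A_2^*w)+c(A_1x,w)$. The three suprema separate in the same way into $b(A_1^*z,y)+d(z,A_2y)$. ∎

We can now prove the central result, Theorem 4 of [6], with one more equivalent condition.

**THEOREM 1.** *For any $(x,y)\in R^m\times R^n$ and $(z,w)\in R^p\times R^q$, each of the following is equivalent to $\Phi(x,w)=\Psi(y,z)$:*

(i) $(x,y)\in X\times Y$, $\ f_x(0)=g_y(0)\in R$, $\ -z\in\partial g_y(0)$ *and* $-w\in\partial f_x(0)$;

(ii) $(z,w)\in Z\times W$, $\ h_w(0)=k_z(0)\in R$, $\ -x\in\partial h_w(0)$ *and* $-y\in\partial k_z(0)$;

(iii) $(x,w,y,z)$ *is a saddle point of* $M$ *on* $C\times D$;

(iv) $(x,y)$ *and* $(z,w)$ *satisfy the Kuhn-Tucker conditions.*

*When they hold, $H(x,y)=J(z,w)=M(x,w,y,z)$.*

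*Proof.* For (iv), use (4) and Lemma 1(c). For the others, Lemma 2 gives

$$\begin{aligned}
&\Phi(x,w)\le f_x(0)\le H(x,y)\le g_y(0)\le\Psi(y,z)&&\text{if }(x,y)\in X\times Y,\\
&\Phi(x,w)\le h_w(0)\le J(z,w)\le k_z(0)\le\Psi(y,z)&&\text{if }(z,w)\in Z\times W,\\
&\Phi(x,w)\le M(x,w,y,z)\le\Psi(y,z)&&\text{if }(x,w,y,z)\in C\times D.
\end{aligned}$$

By the same lemma, $-w\in\partial f_x(0)$ says that $\Phi(x,w)=f_x(0)$, and similarly for the other three subgradient relations. Thus (i), (ii) and (iii) say, respectively, that the first, second and third chain applies and consists of equalities. Each therefore implies $\Phi(x,w)=\Psi(y,z)$.

Conversely, if $\Phi(x,w)=\Psi(y,z)$, the common value is finite. Hence $(x,w)\in X\times W\subset C$ and $(y,z)\in Y\times Z\subset D$. All three chains then apply, and all consist of equalities. ∎

**COROLLARY 1.** *The following are equivalent for a pair $(x,y)$: it is a stable optimal solution of (I); it satisfies the Kuhn-Tucker conditions with some $(z,w)$; it satisfies*

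$$(0,0)\in\partial K(x,y)-A^*\partial L(A(x,y)).\tag{5}$$

*The following are equivalent for a pair $(z,w)$: it is a stable optimal solution of (II); it satisfies the Kuhn-Tucker conditions with some $(x,y)$; it satisfies*

$$(0,0)\in\partial L^*(z,w)-A\,\partial K^*(A^*(z,w)).\tag{6}$$

*Proof.* A pair $(x,y)\in X\times Y$ is optimal exactly when $f_x(0)=g_y(0)$, and this number is then $H(x,y)\in R$. By (B), it is optimal and stable exactly when (i) holds for some $(z,w)$. By Lemma 1(c), (5) says that (iv) holds for some $(z,w)$. For (II), use (ii) in place of (i). ∎

The next statement is now immediate.

**COROLLARY 2.** *If any one of the following exists, then all do: a stable optimal solution of (I), a stable optimal solution of (II), an optimal solution of (III), a solution of the Kuhn-Tucker conditions. In that case the three problems have the same optimal value.*

## 5. Saddle values and strong consistency

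The effective domains of $f_x$, $g_y$, $h_w$ and $k_z$ are, respectively,

$$D_L-A_2D_K,\qquad C_L-A_1C_K,\qquad C_{K^*}-A_1^*C_{L^*},\qquad D_{K^*}-A_2^*D_{L^*}.\tag{7}$$

They do not depend on the subscripts $x,y,w,z$. By (D), problem (I) is strongly consistent exactly when $0$ is in the relative interior of each of the first two sets. The same holds for (II) and the last two. Applying (C) to the formulas of Lemma 2 therefore gives the following.

**LEMMA 3.** *If (I) is strongly consistent, then*

$$f_x(0)=\max_w\Phi(x,w)\quad(x\in X),\qquad g_y(0)=\min_z\Psi(y,z)\quad(y\in Y).$$

*If (II) is strongly consistent, then*

$$h_w(0)=\max_x\Phi(x,w)\quad(w\in W),\qquad k_z(0)=\min_y\Psi(y,z)\quad(z\in Z).$$

*The extrema are attained, though they may be infinite.*

**THEOREM 2.** *Let (P) be either (I) or (II). Then*

$$\sup\inf\text{(III)}\le\sup\inf\text{(P)}\le\inf\sup\text{(P)}\le\inf\sup\text{(III)}.$$

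*If (P) is strongly consistent, the two outer inequalities are equalities and all optimal solutions of (P) are stable.*

*Proof.* The middle inequality holds for any function. By Lemma 2, and because $\Phi=-\infty$ outside $X\times W$,

$$\sup\inf\text{(III)}=\sup\Phi\le\sup_{x\in X}f_x(0)=\sup\inf\text{(I)}.$$

Likewise

$$\inf\sup\text{(III)}=\inf\Psi\ge\inf_{y\in Y}g_y(0)=\inf\sup\text{(I)}.$$

If (I) is strongly consistent, Lemma 3 makes both of these equalities. For an optimal $(x,y)$ it also supplies $w$ and $z$ with $\Phi(x,w)=f_x(0)=g_y(0)=\Psi(y,z)$. Then $(x,y)$ is stable by Theorem 1 and Corollary 1. For (II), replace $f_x,g_y$ by $h_w,k_z$. ∎

**COROLLARY 3.** *Let (P) be one of (I) and (II), and let (Q) be the other. If (P) is strongly consistent, then*

$$\sup\inf\text{(P)}\le\sup\inf\text{(Q)}\le\inf\sup\text{(Q)}\le\inf\sup\text{(P)}.$$

*Moreover, (5) is sufficient for optimality in (I), and (6) for optimality in (II). Each is also necessary when its problem is strongly consistent.*

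*Proof.* In the inequalities of Theorem 2 for (Q), replace the values of (III) by the equal values of (P). The remaining assertions combine Theorem 2 with Corollary 1. ∎

Theorem 2 contains Theorems 1 and 5 of [6], and Corollary 3 consists of Theorems 2 and 3 of [6].

## 6. Existence of solutions

It remains to prove Theorem 6 of [6]. This needs one more application of (C).

**THEOREM 3.** *Let (I) be strongly consistent. Suppose that for some $(x_0,y_0)\in X\times Y$ and all real $\alpha$ the sets*

$$\{x\in X\mid H(x,y_0)\ge\alpha\},\qquad\{y\in Y\mid H(x_0,y)\le\alpha\}$$

*are bounded. Then the Kuhn-Tucker conditions have a solution, (II) is strongly consistent, and the optimal solutions of (I) form a bounded set.*

*Proof.* Consider the function

$$\pi(u,t)=\sup_{x,w}\{a(x,A_2^*w+t)+c(A_1x+u,w)\}.$$

It is concave by (A), and $\pi(0,0)=\sup\Phi$. We first show that $(0,0)$ lies in the relative interior of $\operatorname{dom}\pi=\{\pi>-\infty\}$.

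Extend $H(x_0,\cdot)$ by $+\infty$ outside $Y$ to a proper convex function $\varphi$. Choose $r>0$ such that $\varphi(y)\ge\varphi(y_0)+1$ whenever $|y-y_0|\ge r$. Convexity gives $\varphi(y)\ge\varphi(y_0)+|y-y_0|/r$ for these $y$, and on the remaining ball $\varphi$ is bounded below by (A). Hence $\varphi-\langle\cdot,t\rangle$ is bounded below when $|t|\le1/r$.

Fix such a $t$. The function $K(x,y)-\langle y,t\rangle$ is closed and proper with the same domain as $K$, and using it in place of $K$ changes $a(x,\cdot)$ to $a(x,\cdot+t)$. Lemma 3 therefore supplies a $w$ with

$$a(x_0,A_2^*w+t)+c(A_1x_0,w)=\inf_y\{\varphi(y)-\langle y,t\rangle\}>-\infty .$$

In view of Lemma 1(a), this proves

$$(0,t)\in\operatorname{dom}\pi\quad\text{and}\quad t\in D_{K^*}-A_2^*D_{L^*}\qquad\text{whenever }|t|\le1/r.\tag{8}$$

By Lemma 1(a) again, the projection of $\operatorname{dom}\pi$ on the $u$-space is $C_L-A_1C_K$. Indeed, the sum defining $\pi$ can be finite only if $x\in C_K$ and $A_1x+u\in C_L$. In that case one can choose $w$ to make its second term finite, and then $t$ to make the first finite. Strong consistency of (I), together with (8) and (E), now gives $(0,0)\in\operatorname{ri}(\operatorname{dom}\pi)$.

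Applying (C) to $-\pi$, we obtain $\bar y$ and $\bar z$ such that

$$\begin{aligned}
\sup\Phi&=\sup_{u,t}\{\pi(u,t)+\langle u,\bar z\rangle+\langle\bar y,t\rangle\}\\
&=\sup_{x,t'}\{a(x,t')-\langle x,A_1^*\bar z\rangle+\langle\bar y,t'\rangle\}+\sup_{u',w}\{c(u',w)+\langle u',\bar z\rangle-\langle A_2\bar y,w\rangle\}\\
&=\Psi(\bar y,\bar z).
\end{aligned}$$

Here $t'=A_2^*w+t$ and $u'=A_1x+u$, and the last step uses the final formulas for $b$ and $d$ in Lemma 1(b) and (3).

Now exchange the two players, passing to $(y,x)\mapsto-K(x,y)$, $\ (v,u)\mapsto-L(u,v)$ and $A_2\times A_1$. This preserves the hypotheses. Apart from reversing the signs of the dual variables, it replaces $\Phi,\Psi$ by $-\Psi,-\Phi$, and $D_{K^*},D_{L^*}$ by $C_{K^*},C_{L^*}$. What has been proved therefore also gives $\bar x,\bar w$ with $\Phi(\bar x,\bar w)=\inf\Psi$, and shows that $0$ is interior to $C_{K^*}-A_1^*C_{L^*}$.

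Together with (8), this places $0$ in the interior of the last two sets in (7), so (II) is strongly consistent. Next, by (4),

$$\Psi(\bar y,\bar z)=\sup\Phi\le\inf\Psi=\Phi(\bar x,\bar w)\le\Psi(\bar y,\bar z),$$

so $(\bar x,\bar y)$ and $(\bar z,\bar w)$ satisfy the Kuhn-Tucker conditions by Theorem 1. Finally, let $\alpha$ be the optimal value in (I). Every optimal solution $(x,y)$ has $H(x,y_0)\ge\alpha\ge H(x_0,y)$, and so lies in the product of the two bounded sets in the hypothesis. ∎
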